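\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Beyond Fixed Cross Gradients: Optimal Global Rates for\\
Sum-Log-Concave Optimization}
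\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradient queries are needed to globally minimize the negated
logarithm of a sum of $S$ log-concave functions. The Cross Gradient Descent (XGD)
algorithm of Achab (2023) has excess risk of order $1/\sqrt T$ after $T$ steps, but only
against the points whose cross gradient field equals one chosen in advance. We remove
this restriction without adding any assumption. For $B$-Lipschitz partial losses, a ball
of radius $D$ and $L=BD$, the dimension-free complexity of reaching a small accuracy
$\eps$ is
\[
\frac{L^2}{\eps^2}\left(1+\frac{\min\{1,L^2/S\}}{\eps}\right)^{(S-1)/2},
\]
up to a universal factor in $\eps$, uniformly in $S$ and $L$. The upper bound is attained
by XGD with random weights, obtained from posterior samples and a Dirichlet distribution.
The lower bound holds for all randomized algorithms. In particular, the optimal global
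rate for fixed $S$ is $T^{-2/(S+3)}$. As an application, we obtain a global training
guarantee for checkered regression.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many models in machine learning are log-concave once a discrete latent variable is known.
Summing over that variable gives a loss $F=-\log\sum_{s=1}^S e^{-\ell_s}$, which need not
be convex even though every partial loss $\ell_s$ is. Guarantees for such losses usually
rely on a good initial point \citep{balakrishnan} or on a particular statistical model,
such as a well-separated Gaussian mixture \citep{zhou}. \citet{achab} studied the whole
class under the name of sum-log-concave optimization and introduced Cross Gradient Descent
(XGD). The main theorem of that paper carries the convex rate $1/\sqrt T$ over to this
class. However, it compares the iterates only with a set $\mathcal E(\mu)$ determined by a
hyperparameter $\mu$, and this set may contain no nearly optimal point. How to choose
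$\mu$ was left open there, with Dirichlet sampling suggested as a possibility.

Other global methods exploit related structures. \citet{vavasis} approximates quadratic
programs with $k$ negative eigenvalues by gridding the concave directions, at a cost
scaling as $\eps^{-k/2}$. \citet{pirani} obtains the same type of exponent for the number
of subproblems in smooth difference-of-convex programming, with sharpness proved for
uniform approximation by cutting planes. \citet{vandessel} treat sums of minima of convex
functions by mixed-integer and local methods. For Lipschitz losses of linear predictors,
\citet{zhang} avoid an exponential dependence on the dimension by using
$\exp(O(\eps^{-2}\log(1/\eps)))$ random restarts. To our knowledge, the query complexity
of global sum-log-concave optimization was not known, even for $S=2$.

In this paper, we determine it for every $S$. Suppose that the partial losses are
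$B$-Lipschitz, and let $\cN(S,L,\eps)$, where $L=BD$, be the number of queries needed to
minimize $F$ within $\eps$ over a ball of radius $D$. Theorems~\ref{thm:upper}
and~\ref{thm:lower} show that, with $C=10^6$, for all $S\ge1$, $L>0$ and
$0<\eps\le\min\{1,L\}/C$,
\begin{equation}\label{eq:main}
\boxed{\ \Psi(C\eps)\le \cN(S,L,\eps)\le\Psi(\eps/C),\qquad
\Psi(\eps)=\frac{L^2}{\eps^2}\left(1+\frac{\min\{1,L^2/S\}}{\eps}\right)^{(S-1)/2}.\ }
\end{equation}
In this range, the best accuracy attainable with a given budget is therefore known up to a
universal factor. For $S=1$ we recover the convex complexity of \citet{nemirovski}. We
have not tried to optimize the constants.

\paragraph{Key contributions} We prove three results.
\begin{enumerate}
\item Randomized versions of XGD compete with every point of the ball, under the
hypotheses of \citet{achab}, and attain the upper bound in~\eqref{eq:main}. This answers
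the question of how to choose $\mu$.
\item No randomized algorithm does better, even with derivatives of all orders. The cost
of searching for the weights and the cost of solving a convex problem necessarily multiply.
\item Checkered regression can be trained to global accuracy $\eps$ with a number of
restarts that depends on neither the sample size nor the input dimension.
\end{enumerate}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\cB(v,r)$ for the closed ball with center
$v$ and radius $r$, and $[S]=\{1,\dots,S\}$. The set of probability vectors on $[S]$ is
$\Delta_S$, and $\vec\sigma(x)=(e^{x_s}/\sum_{s'}e^{x_{s'}})_s$ is the SoftArgMax map. A
string $(s_1,\dots,s_t)$ is abbreviated to $s_{1:t}$, and $0^0=1$. The Kullback--Leibler
divergence $\KL(\mu\|\nu)=\sum_s\mu_s\log(\mu_s/\nu_s)$ satisfies the standard bounds
\begin{equation}\label{eq:div}
\|\sqrt\mu-\sqrt\nu\|^2\le \KL(\mu\|\nu)\le\sum_s\frac{(\mu_s-\nu_s)^2}{\nu_s},
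\end{equation}
where square roots are taken entrywise.

\section{Motivation}\label{sec:motiv}

\subsection{What fixed weights guarantee}

For $\mu\in\Delta_S$, the cross gradient of $F=-\log\sum_se^{-\ell_s}$ is
$\nabla^\mu F=\sum_s\mu_s\nabla\ell_s$. XGD is the iteration
$\theta_t=\theta_{t-1}-\gamma_t\nabla^\mu F(\theta_{t-1})$, with learning rates
$\gamma_t>0$. Define the \emph{posterior} $q(\theta)\in\Delta_S$ and the set
$\mathcal E(\mu)$ by
\[
q_s(\theta)=\frac{e^{-\ell_s(\theta)}}{\sum_{s'}e^{-\ell_{s'}(\theta)}},\qquad
\mathcal E(\mu)=\{\eta:\nabla^{q(\eta)}F=\nabla^\mu F\}.
\]
For convex, differentiable and $B$-Lipschitz partial losses, Theorem~4.2 of \citet{achab}
states that
\begin{equation}\label{eq:old}
\sum_{t=1}^T\gamma_t\big(F(\theta_{t-1})-F(\eta)\big)\le
R(\eta):=\frac{\|\theta_0-\eta\|^2}{2}+\frac{B^2}{2}\sum_{t=1}^T\gamma_t^2
\qquad\text{for all }\eta\in\mathcal E(\mu).
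\end{equation}

\subsection{Two obstacles to global optimization}

\begin{example}[Wrong weights]
Let $\sigma$ be the sigmoid and consider the smooth XOR loss
$F(z)=-\log\big(\sigma(z_1)\sigma(z_2)+\sigma(-z_1)\sigma(-z_2)\big)$. Here
$\ell_2-\ell_1=z_1+z_2$, so for $\mu=(\frac12,\frac12)$ the set $\mathcal E(\mu)$ is the
line $z_1+z_2=0$. On this line $F\ge\log2$, whereas $\inf F=0$. Started at the origin, XGD
with these weights never moves.
\end{example}

\begin{example}[Too many weights]
One may try every $\mu$ in a grid of $\Delta_S$, but the size of the grid is exponential
in $S$. A model with $H$ binary latent variables has $S=2^H$, so this search is doubly
exponential in $H$. In contrast, $\Psi(\eps)\le(L/\eps)^2e^{L^2/(2\eps)}$ for every $S$.
\end{example}

\section{Main assumption}\label{sec:ass}

\subsection{Lipschitz sum-log-concavity}

We keep the hypotheses under which~\eqref{eq:old} was proved.

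\begin{assumption}\label{ass}
We have $F=-\log\sum_{s=1}^Se^{-\ell_s}$, where each $\ell_s:\R^m\to\R$ is convex,
differentiable and $B$-Lipschitz.
\end{assumption}

Given $\theta_0\in\R^m$ and $D>0$, let $\cD=\cB(\theta_0,D)$ and let $\Pi$ be the
projection onto $\cD$. Fix a minimizer $\eta^\star$ of $F$ over $\cD$, and put
$F^\star=F(\eta^\star)$ and $q^\star=q(\eta^\star)$. A point $\theta$ is
\emph{$\eps$-optimal} if $F(\theta)\le F^\star+\eps$. Throughout the paper,
\[
L=BD,\qquad a=\frac{S-1}{2},\qquad \zeta=\zeta_S=\frac{\min\{1,L^2/S\}}{\eps}.
\]
Note that $a\ge S/4\ge1/2$ when $S\ge2$. The definition of the posterior gives
\begin{equation}\label{eq:identity}
\ell_s(\theta)-\ell_s(\eta)=F(\theta)-F(\eta)+\log\frac{q_s(\eta)}{q_s(\theta)}.
\end{equation}
This identity underlies both the free energy view of EM \citep{neal} and the cross
convexity lemma of \citet{achab}.

\subsection{Oracle complexity}

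A query at $\theta\in\R^m$ returns $(\ell_s(\theta),\nabla\ell_s(\theta))_{s\in[S]}$. An
algorithm knows $m,S,B,D,\theta_0$ and $\eps$. It chooses each query, and its output, as a
measurable function of a random seed and of the list of previous answers.

\begin{definition}[Complexity]
$\cN(S,L,\eps)$ is the least integer $T$ such that, in every dimension $m$, some algorithm
making at most $T$ queries outputs an $\eps$-optimal point with probability at least $1/2$
on every instance satisfying Assumption~\ref{ass}.
\end{definition}

Translating and rescaling $\theta$ shows that this number depends on $(\theta_0,B,D)$ only
through $L$. It is nondecreasing in $S$: replacing $\ell_S$ by two copies of
$\ell_S+\log2$ leaves $F$ unchanged, and the new oracle can be simulated from the old one.
Our algorithms stay in $\cD$, while our lower bound allows queries and outputs anywhere in
$\R^m$.

\section{The randomized cross gradient descent algorithms}\label{sec:alg}

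We first show that labels drawn from the current posterior imitate, with a controlled
probability, labels drawn from the unknown law $q^\star$. A Dirichlet distribution then
turns a short sample of such labels into accurate weights for XGD.

\subsection{Sampled cross gradients}

Part (i) of the next lemma is the regret bound of online gradient descent
\citep{zinkevich}. Part (ii) also follows from Lemma~1(ii) of \citet{achab}.

\begin{lemma}[Regret]\label{lem:regret}
\begin{enumerate}[(i)]
\item Let $f_1,\dots,f_T$ be convex, differentiable and $B$-Lipschitz, and let
$\theta_t=\Pi(\theta_{t-1}-\gamma_t\nabla f_t(\theta_{t-1}))$. Then
$\sum_t\gamma_t(f_t(\theta_{t-1})-f_t(\eta))\le R(\eta)$ for all $\eta\in\cD$. If
$\gamma_t=\gamma=D/(B\sqrt T)$, then $R(\eta)/\gamma\le L\sqrt T$.
\item Under Assumption~\ref{ass}, projected XGD with fixed weights $\mu$ and
$\gamma_t=D/(B\sqrt T)$ satisfies
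\[
\frac1T\sum_{t=1}^TF(\theta_{t-1})-F^\star\le\frac{L}{\sqrt T}+\KL(\mu\|q^\star).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Since $\Pi$ is nonexpansive and $f_t$ is convex,
\[
\|\theta_t-\eta\|^2\le\|\theta_{t-1}-\eta\|^2
-2\gamma_t\big(f_t(\theta_{t-1})-f_t(\eta)\big)+\gamma_t^2B^2 .
\]
Sum over $t$. For the stated constant rate, $R(\eta)\le D^2=\gamma L\sqrt T$.

\textbf{(ii)} Apply (i) to $f_t=\sum_s\mu_s\ell_s$. By~\eqref{eq:identity},
\[
f_t(\theta)-f_t(\eta^\star)=F(\theta)-F^\star+\KL(\mu\|q(\theta))-\KL(\mu\|q^\star),
\]
and the first divergence is nonnegative.
\end{proof}

\paragraph{Sampled XGD}
At each step, we take as weights a random vertex of the simplex:
\[
\boxed{\ s_t\sim q(\theta_{t-1}),\qquad
\theta_t\leftarrow\Pi\big(\theta_{t-1}-\gamma_t\nabla\ell_{s_t}(\theta_{t-1})\big).\ }
\]
Drawing latent labels from the posterior is the idea of stochastic EM \citep{celeux}.
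Since $\nabla F=\sum_sq_s\nabla\ell_s$, the update is also a stochastic gradient step on
$F$. Our contribution is the following global analysis.

\begin{theorem}[Global guarantee for sampled XGD]\label{thm:sampled}
Under Assumption~\ref{ass}, run $T\ge1$ steps of sampled XGD with deterministic rates
$\gamma_t>0$. Let $P$ be the law of $s_{1:T}$ and let $\gamma=\min_t\gamma_t$.
\begin{enumerate}[(i)]
\item For every $\eta\in\cD$,
\[
-\gamma\log\E_P\exp\Big(-\frac1\gamma\sum_{t=1}^T\gamma_t
\big(F(\theta_{t-1})-F(\eta)\big)\Big)\le R(\eta).
\]
\item If $\gamma_t=D/(B\sqrt T)$, then
\[
P\Big(\frac1T\sum_{t=1}^TF(\theta_{t-1})-F^\star\le\frac{2L}{\sqrt T}\Big)
\ge\frac{1}{1+e^{L\sqrt T}}.
\]
\item For the same rates, every string of labels satisfies
$P(s_{1:T})\ge e^{-L\sqrt T}\prod_{t=1}^Tq^\star_{s_t}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The iterate $\theta_t$ is a function of $s_{1:t}$, and
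$P(s_{1:T})=\prod_tq_{s_t}(\theta_{t-1})$. Let $Q(s_{1:T})=\prod_tq_{s_t}(\eta)$ and
$V=\sum_t\gamma_t(F(\theta_{t-1})-F(\eta))$. Lemma~\ref{lem:regret}(i) with
$f_t=\ell_{s_t}$, together with~\eqref{eq:identity}, gives for every string
\begin{equation}\label{eq:path}
V+\sum_{t=1}^T\gamma_t\log\frac{q_{s_t}(\eta)}{q_{s_t}(\theta_{t-1})}\le R(\eta).
\end{equation}

\textbf{(i)} Under $Q$, the $t$-th logarithm has expectation
$\E_Q\KL(q(\eta)\|q(\theta_{t-1}))\ge0$, and these expectations add up to $\KL(Q\|P)$.
Hence
\begin{equation}\label{eq:mean}
\E_QV+\gamma\KL(Q\|P)\le R(\eta).
\end{equation}
As in the Gibbs variational principle, Jensen's inequality now yields
\[
\E_Pe^{-V/\gamma}=\E_Q\exp\big(-V/\gamma-\log(Q/P)\big)\ge e^{-R(\eta)/\gamma}.
\]

\textbf{(ii)} Take $\eta=\eta^\star$, so that $V\ge0$. Put $h=L\sqrt T$ and
$p=P(V/\gamma\le2h)$. By (i), $e^{-h}\le p+(1-p)e^{-2h}$, which rearranges to
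$p\ge1/(1+e^h)$.

\textbf{(iii)} With $\eta=\eta^\star$ we again have $V\ge0$, so~\eqref{eq:path} gives
$\log(Q/P)\le L\sqrt T$ for every string.
\end{proof}

\begin{remark}
Part (i) has the same right-hand side as~\eqref{eq:old}. The restriction
$\eta\in\mathcal E(\mu)$ is gone, and the left-hand side becomes a soft minimum over
random runs. Without the projection, the same proof gives (i) for every $\eta\in\R^m$. The
KL term that is discarded in the proof of~\eqref{eq:old} pays here for the change of
measure from $Q$ to $P$.
\end{remark}

\subsection{Dirichlet weights}

Restarting sampled XGD takes $e^{O(L^2/\eps)}$ runs, which is far more than necessary when
$S\ll L^2/\eps$. In that regime we stop it early and refine its labels without querying
the oracle.

\paragraph{Dirichlet XGD}
Let $S\ge2$. Given integers $N,T\ge1$ and $0\le n\le N$, proceed as follows.
\begin{enumerate}
\item Run $n$ steps of sampled XGD with rate $D/(B\sqrt n)$, and let $n_s$ be the number
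of occurrences of $s$ in $s_{1:n}$. If $n=0$, set all $n_s=0$.
\item Draw $\nu\sim\mathrm{Dirichlet}(n_1+\frac12,\dots,n_S+\frac12)$, then draw
$s_{n+1},\dots,s_N$ independently from $\nu$. Let $\mu$ be the empirical distribution of
$s_{1:N}$.
\item From $\theta_0$, run $T$ steps of projected XGD with weights $\mu$ and rate
$D/(B\sqrt T)$.
\end{enumerate}
A run uses $n+T$ queries. We use $\mu$ rather than $\nu$ because $\mu$ can vanish on the
coordinates where $q^\star$ is tiny, which keeps $\KL(\mu\|q^\star)$ small.

For a string $u$ of length $t$ with label counts $t_1,\dots,t_S$, define
\[
\KT(u)=\frac{\Gamma(S/2)}{\Gamma(t+S/2)}\prod_{s=1}^S\frac{\Gamma(t_s+1/2)}{\sqrt\pi},
\qquad \ML(u)=\prod_{s=1}^S\Big(\frac{t_s}{t}\Big)^{t_s},
\]
both equal to $1$ for the empty string. The first quantity is the mixture of
\citet{krichevsky}: it is the probability of $u$ under independent sampling from a
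$\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ vector. By conjugacy, Step~2 extends $s_{1:n}$
to $s_{1:N}$ with probability $\KT(s_{1:N})/\KT(s_{1:n})$. We need a conditional form of
the classical redundancy bound for this mixture, with explicit dependence on $S$.

\begin{lemma}[Conditional redundancy]\label{lem:kt}
For every string $s_{1:N}$ and $0\le n\le N$,
\[
\frac{\KT(s_{1:N})}{\KT(s_{1:n})}\ge\beta\,\frac{\ML(s_{1:N})}{\ML(s_{1:n})},
\qquad\text{where }\beta=\frac12\Big(\frac{n+a}{2e(N+a)}\Big)^{a}.
\]
\end{lemma}

\begin{proof}
For integers $k\ge0$, put $\rho_k=\Gamma(k+\frac12)/(\sqrt\pi\,(k/e)^k)$. By concavity of
the logarithm,
\[
\log(\rho_{k+1}/\rho_k)=\log(k+\tfrac12)-\int_k^{k+1}\log x\,dx\ge0 .
\]
Moreover $\rho_0=1$, and $\rho_k\to\sqrt2$ by Stirling's formula. Thus
$1\le\rho_k\le\sqrt2$. For a string $u$ of length $t$,
\[
\frac{\KT(u)}{\ML(u)}=\frac{\prod_s\rho_{t_s}}{\rho_t}\cdot
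\frac{\Gamma(S/2)\,\Gamma(t+1/2)}{\sqrt\pi\,\Gamma(t+S/2)}.
\]
The value of this ratio at $s_{1:N}$, divided by its value at $s_{1:n}$, is therefore at
least
\[
2^{-(S+1)/2}\prod_{t=n}^{N-1}\Big(1+\frac{a}{t+1/2}\Big)^{-1}.
\]
Here $2^{-(S+1)/2}=2^{-1-a}$. Finally, since $x\mapsto\log(1+a/x)$ is convex on
$(0,\infty)$,
\begin{align*}
\sum_{t=n}^{N-1}\log\Big(1+\frac a{t+1/2}\Big)
&\le\int_n^N\log\Big(1+\frac ax\Big)dx
=\Big[x\log\Big(1+\frac ax\Big)+a\log(x+a)\Big]_n^N\\
&\le a+a\log\frac{N+a}{n+a}.\qedhere
\end{align*}
\end{proof}

\begin{proposition}[Probability of good weights]\label{prop:weights}
Under Assumption~\ref{ass}, the weights of Dirichlet XGD satisfy
\[
\mathbb P\Big(\KL(\mu\|q^\star)\le\frac{4a}{N}\Big)\ge
\frac14\,e^{-L\sqrt n}\Big(\frac{n+a}{2e^5(N+a)}\Big)^{a}.
\]
\end{proposition}

\begin{proof}
Let $P$ be the law of $s_{1:N}$ under the algorithm, and let $Q$ be the law of independent
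labels drawn from $q^\star$. Let $\hat\mu_t$ be the empirical distribution of $s_{1:t}$.
Put $Z_0=0$ and, for $t\ge1$,
\[
Z_t=\log\frac{\ML(s_{1:t})}{Q(s_{1:t})}=t\,\KL(\hat\mu_t\|q^\star)\ge0 .
\]
By~\eqref{eq:div}, $\E_QZ_t\le\sum_s(1-q^\star_s)=2a$. The event in the statement is
$A=\{Z_N\le4a\}$. Markov's inequality gives $Q(A)\ge1/2$, and hence
$\E_Q[Z_n\mid A]\le4a$.

By Theorem~\ref{thm:sampled}(iii) applied to Step~1 (the bound is trivial if $n=0$) and
Lemma~\ref{lem:kt},
\[
P(s_{1:N})\ge e^{-L\sqrt n}\,Q(s_{1:n})\,\beta\,\frac{\ML(s_{1:N})}{\ML(s_{1:n})}
=\beta e^{-L\sqrt n}\,e^{Z_N-Z_n}\,Q(s_{1:N}).
\]
Summing over $A$, and using $Z_N\ge0$ and Jensen's inequality, we obtain
\[
P(A)\ge\beta e^{-L\sqrt n}\,Q(A)\,\E_Q[e^{-Z_n}\mid A]
\ge\tfrac12\beta e^{-L\sqrt n}e^{-4a}.\qedhere
\]
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}[Global convergence of randomized XGD]\label{thm:upper}
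Let Assumption~\ref{ass} hold, let $0<\eps\le\min\{1,L\}$, and set
$T=\lceil4L^2/\eps^2\rceil$. If $2\le S\le L^2/\eps$, run Dirichlet XGD with
$n=\lfloor a^2/L^2\rfloor$ and $N=\lceil8a/\eps\rceil$. Otherwise, run $T$ steps of sampled
XGD with rate $D/(B\sqrt T)$. The run makes at most $6L^2/\eps^2$ queries, and it queries
an $\eps$-optimal point with probability at least $\frac14(1+10^5\zeta)^{-a}$.
Consequently,
\[
\cN(S,L,\eps)\le24\,\frac{L^2}{\eps^2}\,\big(1+10^5\zeta\big)^{(S-1)/2}.
\]
\end{theorem}

\begin{proof}
We have $T\le5L^2/\eps^2$ and $L/\sqrt T\le\eps/2$. If $S=1$, the run always succeeds by
Lemma~\ref{lem:regret}(ii). Assume now that $S\ge2$.

\textbf{Case $S\le L^2/\eps$.} Since $a\le L^2/\eps$, we have $n\le a/\eps\le N$ and
$n\le L^2/\eps^2$. So the algorithm is well defined and $n+T\le6L^2/\eps^2$. As
$4a/N\le\eps/2$, Lemma~\ref{lem:regret}(ii) shows that the run succeeds on the event of
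Proposition~\ref{prop:weights}. From $a\ge1/2$ we get $n+a\ge(n+1)/2\ge a^2/(2L^2)$. Using
also $a\ge S/4$ and $\eps\le1$,
\[
n+a\ge\frac a8\max\Big\{1,\frac S{L^2}\Big\},\qquad
N+a\le\frac{8a}\eps+1+a\le\frac{11a}{\eps}.
\]
Thus $(N+a)/(n+a)\le88\zeta$. Since $L\sqrt n\le a$, the success probability is at least
$\frac14(176e^6\zeta)^{-a}$, and $176e^6<10^5$.

\textbf{Case $S>L^2/\eps$.} Now $\zeta=L^2/(S\eps)<1$ and
$L\sqrt T\le\sqrt5\,S\zeta\le9a\zeta$. By convexity of the exponential,
$e^{9\zeta}\le1+e^9\zeta\le1+10^5\zeta$. Theorem~\ref{thm:sampled}(ii) gives a success
probability of at least $\frac12e^{-9a\zeta}\ge\frac12(1+10^5\zeta)^{-a}$.

\textbf{Restarts.} Let $X=(1+10^5\zeta)^a\ge1$, and make $\lceil3X\rceil\le4X$ independent
runs. Each query reveals the value of $F$, so we can return the best queried point. All
runs fail with probability at most $e^{-3/4}<1/2$.
\end{proof}

In the same way, $\lceil4X\log(1/\delta)\rceil$ runs reduce the failure probability to any
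$\delta\in(0,1)$.

\section{The matching lower bound}\label{sec:lower}

We divide the simplex into many cells and attach an independent convex problem to each of
them. Only one of these problems reaches a low value. Each query makes progress on a single
problem, and the special one cannot be recognized until all of its pieces have been found.

\subsection{Cells of the simplex}

Let $\Lambda(x)=\log\sum_{s=1}^Se^{x_s}$, a convex $1$-Lipschitz function on $\R^S$.

\begin{lemma}[Cells]\label{lem:cells}
Let $S\ge1$ and $r,\eps>0$. There exist an integer
$M\ge\big(\min\{1,r^2/S\}/(384\pi e\,\eps)\big)^{a}$, points
$x^{(1)},\dots,x^{(M)}\in\cB(0,r)\subset\R^S$ and functions
$\phi_1,\dots,\phi_M:\R^S\to[0,\infty)$ such that:
\begin{enumerate}[(i)]
\item each $\Lambda-\phi_i$ is convex and $1$-Lipschitz;
\item $\min_i\phi_i(x)=0$ for every $x$;
\item $\phi_{i'}(x^{(i)})\ge4\eps$ whenever $i'\ne i$.
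\end{enumerate}
\end{lemma}

\begin{proof}
For $S=1$, take $M=1$, $x^{(1)}=0$ and $\phi_1=0$. For $S\ge2$, put
\[
\alpha=\tfrac12\min\{1,r/\sqrt S\},\qquad \lambda=\sqrt{96S\eps},\qquad
U=\Big\{u\in[-\alpha,\alpha]^S:\sum_su_s=0\Big\}.
\]
Every central hyperplane section of $[-\frac12,\frac12]^S$ has $(S-1)$-dimensional volume
at least $1$ \citep{vaaler}, so $U$ has volume at least $(2\alpha)^{2a}$. A ball of radius
$\lambda$ in dimension $2a$ has volume
$\pi^a\lambda^{2a}/\Gamma(a+1)\le(\pi e\lambda^2/a)^a\le(384\pi e\,\eps)^a$. Let
$u^{(1)},\dots,u^{(M)}$ be a maximal subset of $U$ with pairwise distances at least
$\lambda$. The balls of radius $\lambda$ around these points cover $U$, which gives the
bound on $M$.

Set $x^{(i)}_s=\log(1+u^{(i)}_s)$. Since $|\log(1+u)|\le2|u|$ for $|u|\le\frac12$, we have
$\|x^{(i)}\|\le2\alpha\sqrt S\le r$. The vector $\nu^{(i)}=\vec\sigma(x^{(i)})$ has entries
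$(1+u^{(i)}_s)/S$. The derivative of $\sqrt{1+u}$ is at least $1/\sqrt6$ on
$[-\frac12,\frac12]$, so
\[
\big\|\sqrt{\nu^{(i)}}-\sqrt{\nu^{(i')}}\big\|\ge\lambda/\sqrt{6S}=4\sqrt\eps
\qquad(i\neq i').
\]
Let $C_i$ be the set of $\mu\in\Delta_S$ for which $\|\sqrt\mu-\sqrt{\nu^{(i)}}\|$ is
smallest among the $M$ indices, ties being allowed. Define
\[
\phi_i(x)=\inf_{\mu\in C_i}\KL(\mu\|\vec\sigma(x)).
\]
Then $\Lambda(x)-\phi_i(x)=\sup_{\mu\in C_i}\{\langle\mu,x\rangle-\sum_s\mu_s\log\mu_s\}$,
which proves (i). The cells cover $\Delta_S$, so one of them contains $\vec\sigma(x)$,
which proves (ii). If $\mu\in C_{i'}$ with $i'\ne i$, the triangle inequality gives
$\|\sqrt\mu-\sqrt{\nu^{(i)}}\|\ge2\sqrt\eps$, and (iii) follows from~\eqref{eq:div}.
\end{proof}

\subsection{One convex problem per cell}

The problem attached to a cell is built with standard tools from convex lower bounds. These
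are a maximum of affine functions with hidden orthonormal directions
\citep{nemirovski,woodworth}, local smoothing \citep{guzman}, and a norm term that makes
distant queries useless \citep[see e.g.][]{diakonikolas}. The new steps are to place $M$
such problems in one function with only $S$ components, and to show that their costs add up.

\begin{proposition}[Direct sum]\label{prop:sum}
Let $0<\eps\le L/100$, and let $M$ be given by Lemma~\ref{lem:cells} with $r=L/8$. Then
$\cN(S,L,\eps)\ge10^{-4}ML^2/\eps^2$.
\end{proposition}

\begin{proof}
We may take $B=4$, $D=2r$ and $\theta_0=0$. Let $K=\lfloor r^2/(16\eps^2)\rfloor$. Then
$K\ge9$, and so $K\ge0.9\,L^2/(1024\,\eps^2)$. It therefore suffices to rule out algorithms
that make fewer than $MK/8$ queries.

Let $J=[M]\times[K]$. Choose an integer $d$ large enough and $\kappa\in(0,\eps/24]$ small
enough that
\begin{equation}\label{eq:choice}
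|J|^{|J|+2}\Big(2\exp\Big(-\frac{d\eps^2}{128r^2}\Big)+\frac{24\kappa}{\eps}\Big)\le\frac18 .
\end{equation}

\textbf{Step 1: the instances.}
The variable is $\theta=(x,y)\in\R^S\times(\R^d)^J$. For each $j\in J$, let
$v_j\in(\R^d)^J$ vanish outside block $j$ and have independent uniform entries
$\pm d^{-1/2}$ in that block. The $v_j$ are orthonormal. Let $b_j$ be uniform on
$[\eps,2\eps]$. All these variables are independent. Define
\[
g_j(x,y)=\langle v_j,y\rangle+b_j-\phi_i(x)\quad\text{for }j=(i,k)\in J,
\qquad W(x,y)=2\|y\|-3r .
\]
We call the functions $W$, $g_j$ and $-\phi_i$ \emph{pieces}. By
Lemma~\ref{lem:cells}(i), each piece is $3$-Lipschitz, and its sum with $\Lambda(x)$ is
convex and $3$-Lipschitz.

Fix a smooth symmetric probability density $\omega$ supported in $\cB(0,\kappa)$. To any
maximum $G$ of pieces we associate, by convolution, the partial losses
\[
\ell_s(x,y)=\big((\Lambda+G)*\omega\big)(x,y)-x_s,\qquad s\in[S].
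\]
They are convex, infinitely differentiable and $4$-Lipschitz, so Assumption~\ref{ass}
holds. The resulting objective is $F_G=(\Lambda+G)*\omega-\Lambda$. Jensen's inequality and
the Lipschitz bound give
\begin{equation}\label{eq:sandwich}
G\le F_G\le G+3\kappa .
\end{equation}
If two maxima of pieces agree on $\cB(\theta,2\kappa)$, their partial losses agree on
$\cB(\theta,\kappa)$, so their oracles give the same answer at $\theta$. For $i\in[M]$ and
$A\subseteq J$, put
\[
G_i=\max\Big\{W,\ \max_{j\in J}g_j,\ \max_{i'\ne i}(-\phi_{i'})\Big\},\qquad
G^A=\max\Big\{W,\ \max_{j\in A}g_j,\ \max_{i'\in[M]}(-\phi_{i'})\Big\},
\]
with $\max\emptyset=-\infty$. The hard instance is $G_i$, for an independent uniform index
$i$. The functions $G^A$ serve only in the analysis. By Lemma~\ref{lem:cells}(ii), they are
nonnegative everywhere.

\textbf{Step 2: the optimal value.}
Let $y^{(i)}=-4\eps\sum_{k=1}^Kv_{(i,k)}$. Its norm is $4\eps\sqrt K\le r$, so
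$(x^{(i)},y^{(i)})\in\cD$. At this point, $W\le-r\le-2\eps$ and
$g_{(i,k)}\le-4\eps+2\eps$. For $i'\ne i$, Lemma~\ref{lem:cells}(iii) gives
$-\phi_{i'}\le-4\eps$ and $g_{(i',k)}\le2\eps-4\eps$. By~\eqref{eq:sandwich},
$\min_\cD F_{G_i}\le-2\eps+3\kappa<-\eps$. Hence no point at which $G_i\ge0$ is
$\eps$-optimal.

\textbf{Step 3: a good event.}
Fix a deterministic algorithm with fewer than $MK/8$ queries. Counting its output, it
produces $T\le MK/8+1\le MK/4$ points, and we may assume that $T$ is fixed. Let
$\mathbf j=(j_1,\dots,j_t)$, with $0\le t<T$, be a sequence of distinct elements of $J$.
Define $\xi(\mathbf j)$ as the $(t+1)$-th point of the algorithm when, for each $u\le t$,
its $u$-th query is answered by the oracle of $G^{\{j_1,\dots,j_u\}}$. For fixed
$\mathbf j$, this point depends only on $(v_j,b_j)_{j\in\mathbf j}$.

Let $\mathcal G$ be the event that, for every such $\mathbf j$, the point
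$\xi(\mathbf j)=(x,y)$ satisfies:
\begin{enumerate}[(a)]
\item if $\|y\|\le4r$, then $|\langle v_j,y\rangle|\le\eps/2$ for all $j\notin\mathbf j$;
\item $|g_j(x,y)-g_{j'}(x,y)|>12\kappa$ for all distinct $j,j'\notin\mathbf j$.
\end{enumerate}
For fixed $\mathbf j$ and $j\notin\mathbf j$, the vector $v_j$ is independent of
$\xi(\mathbf j)$. By Hoeffding's inequality, (a) fails for this $j$ with probability at
most $2\exp(-d\eps^2/(128r^2))$. For fixed $\mathbf j,j,j'$, conditioning on all variables
except $b_j$ shows that (b) fails with probability at most $24\kappa/\eps$. There are at
most $|J|^{|J|}$ sequences. A union bound and~\eqref{eq:choice} give
$\mathbb P(\mathcal G)\ge7/8$.

\textbf{Step 4: one piece per query.}
Assume that $\mathcal G$ holds. Starting from $A_0=\emptyset$, define for $t=1,\dots,T$
\[
\xi_t=\xi(j_1,\dots,j_{t-1}),\qquad
j_t=\operatorname*{arg\,max}_{j\notin A_{t-1}}g_j(\xi_t),\qquad
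A_t=A_{t-1}\cup\{j_t\}.
\]
These objects do not depend on the index of the hard instance. Call $i$ \emph{unfinished}
if $(i,k)\notin A_T$ for some $k$. All but at most $T/K\le M/4$ indices are unfinished. We
claim that
\begin{equation}\label{eq:agree}
G_i=G^{A_t}\ \text{ on }\cB(\xi_t,2\kappa)\qquad
\text{for every unfinished $i$ and every }t\le T.
\end{equation}
Since pieces are $3$-Lipschitz, a piece that exceeds another by at least $12\kappa$ at
$\xi_t$ dominates it on this whole ball. Write $\xi_t=(x,y)$.

If $\|y\|>4r$, then at $\xi_t$ the piece $W$ exceeds every other piece by at least
$r-2\eps\ge12\kappa$. Both sides of~\eqref{eq:agree} then equal $W$.

If $\|y\|\le4r$, choose $k$ with $(i,k)\notin A_T$. By (a),
$g_{(i,k)}(\xi_t)+\phi_i(x)\ge\eps/2\ge12\kappa$. So the piece $-\phi_i$ is dominated by
$g_{(i,k)}$, and $G_i=G^J$ on the ball. By (b) and the choice of $j_t$, the piece $g_{j_t}$
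dominates every $g_j$ with $j\notin A_t$, so $G^J=G^{A_t}$ on the ball. This
proves~\eqref{eq:agree}.

\textbf{Step 5: conclusion.}
Let $i$ be unfinished. By~\eqref{eq:agree} and induction on $t$, the algorithm run on the
instance $G_i$ produces exactly $\xi_1,\dots,\xi_T$. Its output satisfies
$G_i(\xi_T)=G^{A_T}(\xi_T)\ge0$, so it is not $\eps$-optimal by Step~2. Every deterministic
algorithm thus succeeds with probability at most $\frac18+\frac14<\frac12$ on the random
instance. The law of this instance does not depend on the algorithm. Conditioning on the
seed gives the same bound for a randomized algorithm, which therefore succeeds with
probability less than $1/2$ on some fixed instance.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}[Optimality]\label{thm:lower}
For all $S\ge1$, $L>0$ and $0<\eps\le10^{-6}\min\{1,L\}$,
\[
\cN(S,L,\eps)\ge10^{-5}\,\frac{L^2}{\eps^2}\,\big(1+10^{-6}\zeta\big)^{(S-1)/2}.
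\]
\end{theorem}

\begin{proof}
Let $c_0=4\cdot10^{-6}$, which is less than $1/(64\cdot384\pi e)$. By monotonicity in $S$,
Lemma~\ref{lem:cells} and Proposition~\ref{prop:sum},
\[
\cN(S,L,\eps)\ge10^{-4}\,\frac{L^2}{\eps^2}\,(c_0\zeta_{S'})^{(S'-1)/2}
\qquad\text{for all }1\le S'\le S.
\]
If $c_0\zeta\ge2$, take $S'=S$ and use $c_0\zeta\ge1+c_0\zeta/4$.

Suppose that $c_0\zeta<2$. Since $c_0/\eps\ge4$, we must have $\zeta=L^2/(S\eps)$, and
$\tau:=c_0L^2/(2\eps)<S$. Take $S'=\max\{1,\lfloor\tau\rfloor\}$. Either $S'=1$, or
$c_0\zeta_{S'}=\min\{c_0/\eps,2\tau/S'\}\ge2$. In both cases,
\[
(c_0\zeta_{S'})^{(S'-1)/2}\ge2^{(S'-1)/2}\ge2^{\tau/2-1}\ge\tfrac12e^{\tau/4}
=\tfrac12e^{c_0\zeta S/8}\ge\tfrac12\big(1+c_0\zeta/4\big)^{a}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together imply~\eqref{eq:main}.

\begin{remark}[Regimes]
For fixed $S$ and $L$, the complexity is $\Theta(\eps^{-(S+3)/2})$, so the optimal error
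after $T$ queries has order $T^{-2/(S+3)}$. For two components this is $T^{-2/5}$. Hence no
algorithm can extend the rate $T^{-1/2}$ of~\eqref{eq:old} to all comparators. As $S$
grows, the base $1+\zeta$ stays equal to $1+1/\eps$ until $S=L^2$, and then decreases as
$1+L^2/(S\eps)$. For $S\ge\max\{2,L^2/\eps\}$, the complexity saturates at
$(L/\eps)^2e^{\Theta(L^2/\eps)}$, up to constant factors.
\end{remark}

\begin{remark}[Higher derivatives]
The hard partial losses are infinitely differentiable. The proof uses only that an answer
is determined by the partial losses near the query. Theorem~\ref{thm:lower} therefore still
holds if the oracle returns their derivatives of all orders. As in the convex case, the
construction needs a large dimension.
\end{remark}

\section{Application: global training of checkered regression}\label{sec:CR}

\subsection{Averages of sum-log-concave losses}

Let $F=\frac1I\sum_{i=1}^IF_i$, where each $F_i$ satisfies Assumption~\ref{ass} with
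partial losses $\ell_{i,s}$ and posterior $q^{(i)}$. At step $t$, sampled XGD now draws
$i_t$ uniformly from $[I]$, draws $s_t\sim q^{(i_t)}(\theta_{t-1})$, and takes a projected
gradient step on $\ell_{i_t,s_t}$.

\begin{proposition}[Averages]\label{prop:avg}
Parts (i) and (ii) of Theorem~\ref{thm:sampled} hold for this algorithm and this $F$.
\end{proposition}

\begin{proof}
Let $P$ be the law of the pairs $(i_t,s_t)_{t\le T}$. Under $Q$, let these pairs be
independent, with $i_t$ uniform and $s_t\sim q^{(i_t)}(\eta)$. Inequality~\eqref{eq:path}
holds with $F_{i_t}$ and $q^{(i_t)}$ in its $t$-th terms. Under $Q$, the index $i_t$ is
independent of $\theta_{t-1}$, so
$\E_Q[F_{i_t}(\theta_{t-1})-F_{i_t}(\eta)]=\E_Q[F(\theta_{t-1})-F(\eta)]$. The factors
$1/I$ cancel in $Q/P$. Hence~\eqref{eq:mean} holds, and the rest of the proofs of (i) and
(ii) is unchanged.
\end{proof}

\subsection{Multiclass checkered regression}

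The checkered regression model of \citet{achab} with $c$ classes and $H$ factors has
parameters $\Omega=(\Omega_1,\dots,\Omega_H)$, where $\Omega_h\in\R^{c\times d}$. It
predicts
\[
p_\Omega(y\mid x)=
\sum_{\substack{\upsilon\in\{0,\dots,c-1\}^H\\ \upsilon_1+\dots+\upsilon_H\equiv y\ (\mathrm{mod}\ c)}}
\ \prod_{h=1}^H\sigma_{\upsilon_h}(\Omega_hx),
\]
where $\sigma_0,\dots,\sigma_{c-1}$ are the coordinates of $\vec\sigma$. Given arbitrary
data $(x_i,y_i)_{i\le I}$ with $\|x_i\|\le1$, let
$F(\Omega)=-\frac1I\sum_i\log p_\Omega(y_i\mid x_i)$. We minimize $F$ over a Frobenius ball
of radius $D$.

\begin{corollary}[Global training]
Let $0<\eps\le D\sqrt{2H}$ and $\delta\in(0,1)$. Make
$\lceil2e^{5HD^2/\eps}\log(1/\delta)\rceil$ independent runs of sampled XGD, each with
$T=\lceil8HD^2/\eps^2\rceil$ steps and rate $D/\sqrt{2HT}$. With probability at least
$1-\delta$, the best iterate is $\eps$-optimal. A step costs $O(Hc(d+c))$ operations, and
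evaluating $F$ at an iterate costs $O(IHc(d+c))$.
\end{corollary}

\begin{proof}
The partial loss $\ell_{i,\upsilon}(\Omega)=-\sum_h\log\sigma_{\upsilon_h}(\Omega_hx_i)$ is
convex. Its gradient in $\Omega_h$ is
$(\vec\sigma(\Omega_hx_i)-\mathbf e_{\upsilon_h})x_i^\top$, where $\mathbf e_j$ is the
$j$-th basis vector. This matrix has norm at most $\sqrt2$, so we may take $B=\sqrt{2H}$
and $L^2=2HD^2$. Then $2L/\sqrt T\le\eps$ and $L\sqrt T\le\sqrt5L^2/\eps\le5HD^2/\eps$. By
Proposition~\ref{prop:avg}, each run succeeds with probability at least
$\frac12e^{-5HD^2/\eps}$, which proves the first claim.

For the cost, compute the circular convolutions $\chi_0=\mathbf e_0$ and
$\chi_h=\chi_{h-1}\circledast\vec\sigma(\Omega_hx_i)$, so that
$p_\Omega(y_i\mid x_i)=\chi_H(y_i)$. To sample from the posterior, start from $y'=y_i$. For
$h=H,\dots,1$, draw $\upsilon_h=j$ with probability
$\sigma_j(\Omega_hx_i)\chi_{h-1}(y'-j)/\chi_h(y')$ and replace $y'$ by $y'-j$, with indices
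taken modulo $c$. The product of these probabilities telescopes to
$q^{(i)}_\upsilon(\Omega)$.
\end{proof}

The restart scheme of \citet{zhang}, designed for a different class of losses, has exponent
of order $\eps^{-2}\log(1/\eps)$, whereas sum-log-concavity gives order $\eps^{-1}$ here.
Theorem~\ref{thm:lower} concerns the whole class of Assumption~\ref{ass}, and we do not
claim that the corollary is optimal for this particular model.

\section{Conclusion}\label{sec:conclusion}

With suitably randomized weights, XGD converges to the global minimum over a ball for every
sum-log-concave loss with Lipschitz partial losses. Its query complexity is optimal, up to
a universal factor in the accuracy, for every number of components. The following questions
remain open:
\begin{itemize}
\item Can a deterministic algorithm attain~\eqref{eq:main} uniformly in $S$ and $L$?
\item What is the complexity at coarse accuracy $1\ll\eps\ll L$, where the soft minimum
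starts to behave like a hard minimum?
\item How does the complexity change when the partial losses have Lipschitz gradients, or
when the dimension is moderate?
\end{itemize}

\end{document}
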